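# Sharp Scale Thresholds for Capitalizing on Rewards in Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

LinCORe explores by adding to each past reward a draw from the symmetrized pool of all past rewards, scaled by $\alpha$. Its known guarantee needs Gaussian noise and $\alpha$ of order $\sqrt{d\log n}$. We determine how far $\alpha$ can be lowered. For each sub-Gaussian noise law shared by the arms, taken up to sign, we prove matching upper and lower bounds on the regret exponent over finite linear bandits. The regret is $O(\log n)$ on every such instance, in every dimension, if and only if
$$\alpha\ \ge\ \alpha_*:=\max_{x>0}\frac{\operatorname{arccosh}(e^x-x)}{x}\approx1.1856 .$$
Below $\alpha_*$, a two-armed Bernoulli bandit forces polynomial regret. The worst exponent is exactly $1/2$ at $\alpha=1$ and jumps to $1$ for $\alpha<1$. Symmetrization, introduced as a convenience for the analysis, turns out to matter. Without it no constant scale works, while flipping the sign of the whole pool lowers the threshold to $1$.

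## 1 Introduction

In a *multi-armed bandit*, an agent pulls one of $K$ arms in each of $n$ rounds and sees only the noisy reward of that arm (Lattimore and Szepesvári, 2020). In a *linear bandit*, the mean rewards are linear in known $d$-dimensional features. In both problems, the agent must recover when the best arm looks poor by chance.

Randomized algorithms recover by perturbing their estimates. Thompson sampling (Agrawal and Goyal, 2013) and perturbed-history exploration (Kveton et al., 2020) take the size of the perturbation as an input. Wang, Kveton and Karimzadehgan (2021) proposed to draw the perturbations from the observed rewards instead. For their algorithm, LinCORe, they gave a $\tilde O(d\sqrt{n\log K})$ regret bound when all arms have the same Gaussian noise and the draws are scaled by $\alpha$ of order $\sqrt{d\log n}$. Their experiments use $\alpha=0.6$ and include non-Gaussian rewards.

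The appeal of the method is that one setting of $\alpha$ should serve all problems. We ask whether such a setting exists and how small it can be. Comparing variances does not answer this question, because expected regret is driven by rare events that depend on the whole noise law.

This paper has three contributions. First, we give the exact regret exponent of LinCORe as a function of $\alpha$ and the noise law. The upper bound holds in all finite linear bandits, and multi-armed bandits match it. Second, we find the worst noise law through two sharp moment inequalities, which gives the thresholds $1$ and $\alpha_*$. Finally, we prove gap-free bounds for fixed $K$. In the Gaussian model of Wang et al., the worst-case regret is $n^{\max\{1/2,\,1-\alpha^2\}+o(1)}$.

## 2 Setting

Arm $i\in[K]=\{1,\dots,K\}$ has a feature vector $x_i\in\mathbb R^d$ and mean reward $\mu_i=x_i^\top\theta_*\in[0,1]$. The features span $\mathbb R^d$, and $V=\sum_i x_ix_i^\top$. Arm 1 is optimal, and the gaps $\Delta_i=\mu_1-\mu_i$ are not all zero. In round $t$, the agent pulls arm $I_t$ with features $X_t$ and observes $Y_t=\mu_{I_t}+\xi_t$. Its regret is $R(n)=\mathbb E\sum_{t\le n}\Delta_{I_t}$.

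Each $\xi_t$ is a fresh copy of a mean-zero variable $\xi$, whose law is unknown to the agent. We assume that $\xi$ has variance $\sigma^2>0$ and that, for some $\nu$,
$$\Lambda(\eta):=\log\mathbb E e^{\eta\xi}\le\nu^2\eta^2/2\qquad\text{for all }\eta\in\mathbb R .$$
An *instance* consists of the features, $\theta_*$ and the law of $\xi$. Our lower bounds also cover Bernoulli bandits, where rewards lie in $\{0,1\}$. We write $f^*(u)=\sup_\eta\{\eta u-f(\eta)\}$.

## 3 Exploration with a Shared Reward Pool

### 3.1 Key Ideas and Informal Justification

Suppose that the first $s$ rewards of the best arm average $u$ below its mean. This has probability about $e^{-s\Lambda^*(-u)}$. The agent moves to a slightly worse arm, and the pool fills with copies of the noise. Let $\Psi$ be the log moment generating function of an unscaled draw. In each later round, the perturbation repairs the deficit with probability about $e^{-s\Psi^*(u/\alpha)}$.

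Choose $s$ so that the second probability is $1/n$. Then the best arm is lost for the whole game with probability about $n^{-b}$, where $b=\Lambda^*(-u)/\Psi^*(u/\alpha)$. The smallest such ratio should determine the regret.

In a linear bandit, the noise of any arm can distort the estimate of the best arm, with either sign. We handle this by asking the perturbations to cancel the noise of all arms at once. The probability of this event is bounded below by a product of independent factors, one per arm. The additional factors do not change the exponent.

### 3.2 Three Pools in a Stochastic Linear Bandit

LinCORe has parameters $\alpha>0$, $z\in(0,1)$ and $\lambda$. We allow any $0\le\lambda\le\lambda_{\min}(V)$, which includes the choice analyzed by Wang et al. Let $c_z=4/(z-1-\log z)$. The algorithm pulls the arms cyclically for $m=\lfloor\max\{d,\,c_z\log n+1\}\rfloor$ rounds. In each later round $t$, it does the following.

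1. Compute the average $\bar Y_t$ of $Y_1,\dots,Y_{t-1}$ and form the pool $\{\pm(Y_\ell-\bar Y_t):\ell<t\}$.
2. Draw $W_1,\dots,W_{t-1}$ independently and uniformly from the pool.
3. Set $G_t=\lambda I_d+\sum_{\ell<t}X_\ell X_\ell^\top$ and $\tilde\theta_t=G_t^{-1}\sum_{\ell<t}X_\ell(Y_\ell+\alpha W_\ell)$.
4. Pull an arm maximizing $\tilde\mu_i=x_i^\top\tilde\theta_t$, breaking ties by any fixed rule.

We call this pool *symmetric*. We also study the *plain* pool $\{Y_\ell-\bar Y_t\}$ and the *reflected* pool $\{\bar Y_t-Y_\ell\}$. To treat them together, let $\phi(x)$ be $\cosh x$, $e^x$ and $e^{-x}$, respectively, and put
$$\Psi(\eta)=\log\mathbb E\,\phi(\eta\xi)\ge0 .$$

Call $b>0$ *admissible for $\alpha$* if
$$\Lambda(-b\eta)\le b\,\Psi(\alpha\eta)\qquad\text{for all }\eta\in\mathbb R. \tag{1}$$
The ratio $\Lambda(-b\eta)/b$ is continuous and nondecreasing in $b$. So the admissible values form an interval $(0,\beta]$, where $\beta=\beta(\xi,\alpha)$ is zero if there are none. Multiplying $\xi$ by a nonzero constant leaves $\beta$ unchanged. Letting $\eta\to0$ in (1), and replacing $\eta$ by $r\eta$, give respectively
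$$\beta(\xi,\alpha)\le\alpha^2,\qquad \beta(\xi,r\alpha)\ge r\beta(\xi,\alpha)\quad(r\ge1). \tag{2}$$

## 4 Regret Analysis

The parameters $\alpha$ and $z$ are fixed as $n\to\infty$. Let $\gamma(\alpha)$ be the supremum, over all instances, of $\limsup_n\log R(n)/\log n$.

**Theorem 1.** *For every $z\in(0,1)$, the exponent $\gamma(\alpha)$ is as follows.*

| Pool | $\alpha<1$ | $\alpha=1$ | $1<\alpha<\alpha_*$ | $\alpha\ge\alpha_*$ |
|---|---|---|---|---|
| Symmetric (LinCORe) | $1$ | $1/2$ | in $(0,1-\alpha/2]$ | $0$ |
| Plain | $1$ | $1$ | $1$ | $1$ |
| Reflected | $1$ | $0$ | $0$ | $0$ |

*Where the entry is $0$, every instance has $R(n)=O(\log n)$. In all cases,*
$$\gamma(\alpha)=\sup_{0<p<1}\max\{0,\,1-\beta(\xi_p,\alpha)\}, \tag{3}$$
*where $\xi_p$ is a centered $\mathrm{Ber}(p)$ variable. For every $0<\gamma'<\gamma(\alpha)$, some Bernoulli multi-armed bandit has $R(n)\ge n^{\gamma'}$ for all large $n$.*

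This follows from a result for each noise law. The next two theorems hold for all three pools.

**Theorem 2.** *Let $\beta=\beta(\xi,\alpha)$.*

*(a) Every instance with noise $\xi$ or $-\xi$ has $R(n)=O(\log n)$ if $\beta\ge1$, and $R(n)=o(n^{1-\beta})$ if $0<\beta<1$.*

*(b) If $\beta<b<1$, some multi-armed bandit with noise $\xi$ or $-\xi$ has $R(n)\ge n^{1-b}$ for all large $n$.*

**Theorem 3.** *Let $0<\alpha'<\alpha$ and $\beta'=\min\{1/2,\beta(\xi,\alpha')\}$. For all $n\ge2$, every $K$-armed instance with noise $\xi$ satisfies*
$$R(n)\le C\,n^{1-\beta'}(\log n)^{K+1},$$
*where $C$ depends only on the law of $\xi$ and on $\alpha,\alpha',z,K$.*

The theorems are proved in Appendix A.2.

### 4.1 Discussion

By Lemma 4 below, the symmetric pool has $\beta(\xi,1)\ge1/2$ for every $\xi$. Theorem 3 therefore gives a gap-free $\tilde O(\sqrt n)$ bound for every constant $\alpha>1$, every noise law and every fixed $K$. By Theorem 1, this fails for every $\alpha<1$. At $\alpha=1$ we obtain $o(\sqrt n)$ regret on each instance, but we do not prove a gap-free $\tilde O(\sqrt n)$ bound for all noise laws.

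Our results concern the dependence on $n$. The constants are not explicit, and Theorem 3 is much worse in $K$ than the bound of Wang et al. The bandit in Theorem 2(b) does not depend on $n$. It may need many arms, because initialization gives each arm about $c_z\log n/K$ pulls. Section 5 gives cases where two arms suffice.

### 4.2 Reward Pool

Three lemmas describe the pool, and they are proved in Appendix A.4. The first is the source of both thresholds.

**Lemma 4.** *Every mean-zero random variable $X$ satisfies*
$$\mathbb Ee^X\le\mathbb E\cosh(\alpha_*X)\qquad\text{and}\qquad(\mathbb Ee^X)^2\le\mathbb E\cosh(2X).$$

The proof of Theorem 1 shows that $\alpha_*$ cannot be lowered and that the square cannot be replaced by a higher power.

The second lemma says that adaptive sampling cannot make the pool much lighter-tailed than the noise. Fix $B$ with $\mathbb E\exp(2(|\xi|+2)^2/B)\le2$. For a finite set $H\subset\mathbb R$ and $\delta>0$, call a mean-zero variable $W$ *$(H,\delta)$-typical* if
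$$\mathbb Ee^{W^2/B}\le2,\qquad\log\mathbb Ee^{\eta W}\ge\Psi(\eta)-\delta\quad\text{for all }\eta\in H. \tag{4}$$
A pool is typical if a uniform draw from it is.

**Lemma 5.** *The pool in round $t\ge2$ is $(H,\delta)$-typical with probability at least $1-C/t$, where $C$ depends only on $H$, $\delta$ and the law of $\xi$.*

The third bounds the chance that a typical pool cancels a deviation $u$.

**Lemma 6.** *Let $a>a'>0$, let $b$ be admissible for $a'$, and let $A,D>0$. There are a finite set $H$, numbers $\delta,c\in(0,1]$ and an integer $s_1$ with the following property. If $W_1,\dots,W_s$ are i.i.d. and $(H,\delta)$-typical, $s\ge s_1$, $\Lambda^*(u)\le D$ and $\varsigma\in\{-1,1\}$, then*
$$\mathbb P\Big(\varsigma\Big(su+a\sum_{j\le s}W_j\Big)\ge A\Big)\ge c\,e^{-s\Lambda^*(u)/b}.$$

## 5 Examples

### 5.1 Gaussian Bandit

Here $\Lambda(\eta)=\Psi(\eta)=\sigma^2\eta^2/2$, so $\beta=\alpha^2$. For $b>\alpha^2$, condition (1) fails at arbitrarily small $\eta$. The construction for Theorem 2(b) then works for every $K\ge2$, by (8).

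Combine this with Theorem 3 and the $\Omega(\sqrt n)$ minimax lower bound for Gaussian bandits (Lattimore and Szepesvári, 2020, Chapter 15). For fixed $\sigma$ and $K\ge2$, we get
$$\sup_{x_1,\dots,x_K,\,\theta_*}R(n)=n^{\max\{1/2,\,1-\alpha^2\}+o(1)} .$$
So the exponent $1/2$ of Wang et al. survives down to $\alpha=1/\sqrt2$ and no further. Their experimental value $\alpha=0.6$ has exponent $0.64$. This is a statement about long horizons and small gaps, and it is compatible with their reported results.

### 5.2 Bernoulli Bandit

Take the symmetric pool and $\alpha<\alpha_*$. Choose $\eta>0$ with $e^\eta-\eta>\cosh(\alpha\eta)$, and then $b\in(0,1)$ with
$$e^{b\eta}-1-b\eta>b(\cosh(\alpha\eta)-1).$$
For $\xi=\xi_{1-q}$ and $q\to0$,
$$\Lambda(-b\eta)=q(e^{b\eta}-1-b\eta)+O(q^2),\qquad\Psi(\alpha\eta)=q(\cosh(\alpha\eta)-1)+O(q^2).$$
Thus (1) fails for small $q$. Also $|\Lambda'(-b\eta)|=O(q)$, so (8) holds with $K=2$.

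Hence, for every $\alpha<\alpha_*$ and every $z$, LinCORe has polynomial regret on a two-armed Bernoulli bandit with both means near $1$.

## 6 Related Work

The closest lower bounds are those of Fan and Glynn (2021). They express regret tail exponents as ratios of divergences, and show that Gaussian KL-UCB can have polynomial regret when it underestimates the variance. Our Lemma 9 follows their change-of-measure scheme, with the added step of controlling a perturbation law that the agent itself generates. Honda and Takemura (2014) showed that Thompson sampling with unknown variances has logarithmic or polynomial regret depending on the prior. Kveton et al. (2019) showed that bootstrapping each arm's own history can give linear regret.

Hamidi and Bayati (2020) showed that uninflated linear Thompson sampling can have linear regret for $e^{\Omega(d)}$ rounds. This is consistent with our bounds, whose constants may grow quickly with $K$. Abeille, Janz and Pike-Burke (2025) avoid inflation on smooth, strongly convex action sets. Wu et al. (2022) analyze a residual bootstrap with tuned Gaussian weights. Our upper bounds borrow the saturated-arm argument of Agrawal and Goyal (2013), the reciprocal optimism probability used there and by Kveton et al. (2019), and the peeling argument of Garivier and Cappé (2011).

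When one arm dominates the history, the reflected pool with $\alpha=1$ resembles the sub-sampling duels of Baransi et al. (2014) and Baudry et al. (2020), which are designed for unstructured bandits. The sign flip is also the one that separates the basic bootstrap interval from the percentile interval. Both parts of Lemma 4 sharpen the classical symmetrization bound $\mathbb Ee^X\le\mathbb E\cosh(2X)$. We know of no earlier statement of either.

## 7 Conclusions

When the arms share a noise law, one constant scale gives LinCORe logarithmic regret in every finite linear bandit. The smallest such scale is $\alpha_*\approx1.1856$. Reflecting the pool reduces it to $1$, and by (2) no noise law permits less for any of the three pools.

Some link between the arms' noise laws is necessary, since no algorithm has logarithmic regret on all sub-Gaussian bandits (Ashutosh et al., 2021). We leave open the best dependence on $K$ and $d$ at constant scale, and the gap-free rate at exactly $\alpha=1$.

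## A Proofs

Appendix A.1 sets up notation and tools, and Appendix A.2 derives the theorems from the lemmas. Appendices A.3 and A.4 prove the lemmas. Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$.

### A.1 Background

We use three known results.

- **Gärtner–Ellis** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $\rho_k\to\infty$ and $\rho_k^{-1}\log\mathbb Ee^{\rho_k\eta U_k}\to L(\eta)$, with $L$ finite and differentiable on $\mathbb R$. Then $\liminf\rho_k^{-1}\log\mathbb P(U_k>y')\ge-L^*(y)$ whenever $y>y'$.
- **Two-point decomposition** (Kallenberg, 2002, Chapter 14). Every mean-zero law on $\mathbb R$ is a mixture of mean-zero laws with at most two atoms.
- **Weighted least squares** (Ben-Tal and Teboulle, 1990). For a linear system of full column rank and any positive weights, the weighted least-squares solution lies in the convex hull of the solutions of its nonsingular square subsystems.

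The function $\Lambda^*$ is convex, lower semicontinuous and zero at $0$. It satisfies $\Lambda^*(u)\ge u^2/(2\nu^2)$, and $\Lambda^*(u)\sim u^2/(2\sigma^2)$ as $u\to0$.

Let $\Xi$ be an i.i.d. table whose entry $(i,k)$ is the noise in the $k$-th pull of arm $i$. Let $\bar\xi_{i,s}$ be the average of the first $s$ entries of row $i$, and define
$$M_i=\max_{s\le n}s\Lambda^*(\bar\xi_{i,s}),\qquad M_i^\varepsilon=\sup_{s\ge1}s\Lambda^*(\bar\xi_{i,s})\,\mathbb 1\{|\bar\xi_{i,s}|>\varepsilon\}.$$
We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$. Conditioning also on $\Xi$ does not change the law of that round's draws.

**Estimation error.** Fix $t>m$. Let $N_i$ be the number of earlier pulls of arm $i$, so that $N_i\ge s_0:=\lfloor m/K\rfloor\ge c_z\log n/(2K)$. Let $u_i=\bar\xi_{i,N_i}$, and let $T_i$ be the sum of the perturbations $\alpha W_\ell$ added to the rewards of arm $i$. The $T_i$ are independent under $\mathbb P_t$.

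Put $f_i=\lambda x_i^\top V^{-1}\theta_*$. Then $\sum_if_ix_i=\lambda\theta_*$, and
$$\sum_if_i^2=\lambda^2\theta_*^\top V^{-1}\theta_*\le\theta_*^\top V\theta_*\le K.$$
With $w_{ji}=x_j^\top G_t^{-1}x_i$, we have
$$\tilde\mu_j-\mu_j=\sum_iw_{ji}(N_iu_i+T_i-f_i). \tag{5}$$
Since $\sum_iN_iw_{ji}^2\le x_j^\top G_t^{-1}x_j\le1/N_j$, the Cauchy–Schwarz inequality gives
$$N_j(\tilde\mu_j-\mu_j)^2\le\sum_i(N_iu_i+T_i-f_i)^2/N_i. \tag{6}$$

The vector $N_iG_t^{-1}x_i$ is the weighted least-squares solution $v$ of the equations $x_j^\top v=\mathbb 1\{j=i\}$, with weights $N_j$, and (if $\lambda>0$) the equations $v_k=0$, with weight $\lambda$. Hence there is $\chi\ge1$, depending only on the features, such that
$$N_i|w_{1i}|\le\chi\qquad\text{for all }i. \tag{7}$$

**Regular rounds.** Given $(H,\delta)$, call round $t$ *regular* if $t>m$, the pool is $(H,\delta)$-typical, and $N_i\Lambda^*(u_i)\le4\log n$ for all $i$. This is determined by the history. In a regular round, $\Lambda^*(u_i)\le D:=8K/c_z$. Below, $(H,\delta)$ is always the pair supplied by Lemma 6 for this $D$.

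By Lemmas 5 and 7, the expected number of other rounds is at most
$$m+\sum_{t\le n}C/t+nK\cdot n^{-2}\,\mathbb Ee^{M_1/2}\le C\log n .$$

### A.2 Regret Bounds

**Proof of Theorem 3.** Assume $\beta'>0$, as otherwise the claim is trivial. Pick $a'\in(\alpha',\alpha)$. By (2), $b=\beta(\xi,a')>\beta'$.

In a regular round, let $\varsigma_i$ be the sign of $w_{1i}$, taken as $1$ if $w_{1i}=0$. By (5), we have $\tilde\mu_1\ge\mu_1$ whenever $\varsigma_i(N_iu_i+T_i)\ge\sqrt K$ for all $i$. Lemma 6 with $a=\alpha$ and $A=\sqrt K$, together with independence, gives
$$\mathbb P_t(\tilde\mu_1\ge\mu_1)\ge p:=c^K\exp\Big(-\sum_iM_i/b\Big).$$

Integrate the bound of Lemma 8 over $\Delta$. Given $\Xi$, the expected regret in regular rounds is at most
$$\int_0^1\min\Big\{n,\frac{C\log n}{p\Delta^2}\Big\}d\Delta\le\min\Big\{n,\,2\sqrt{Cn\log n/p}\Big\}\le n^{1-\beta'}\Big(\frac{4C\log n}{p}\Big)^{\beta'}.$$
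The $M_i$ are independent and $\beta'/b<1$, so Lemma 7 gives $\mathbb Ep^{-\beta'}\le C(\log n)^K$. No constant depends on the features or on $\theta_*$, and small $n$ are absorbed into $C$. ∎

**Proof of Theorem 2(a).** Since $\beta(-\xi,\alpha)=\beta$, it suffices to treat noise $\xi$. Let $\Delta$ be the smallest positive gap and let $\varepsilon=\Delta/(2K\chi)$. In a regular round, $|u_i|\le\nu\sqrt{2D}$. Choose $r>1$ with $(1-1/r)\nu\sqrt{2D}\le\varepsilon$.

By (2), $b=\sqrt r\,\beta>\beta$ is admissible for $a'=\sqrt r\,\alpha$. Apply Lemma 6 with $a=r\alpha$, $A=r\sqrt K$, the signs $\varsigma_i$ above, and the deviations $u_i'=u_i\mathbb 1\{|u_i|>\varepsilon\}$. With conditional probability at least
$$p:=c^K\exp\Big(-\sum_iM_i^\varepsilon/b\Big),$$
all arms satisfy $\varsigma_i(N_iu_i'/r+T_i)\ge\sqrt K$. Since $|u_i-u_i'/r|\le\varepsilon$, (5) and (7) then give
$$\tilde\mu_1-\mu_1\ge-K\chi\varepsilon=-\Delta/2 .$$
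Lemma 8 yields
$$R(n)\le C\log n+\mathbb E\min\{n,\,C\log n/p\}.$$

The variable $p$ does not depend on $n$, and Lemma 7 gives $\mathbb Ep^{-b'}<\infty$ for all $0<b'<b$. If $\beta\ge1$, take $b'=1$ to get $R(n)=O(\log n)$. Otherwise take $\beta<b'<\min\{b,1\}$ and use $\min\{n,y\}\le n^{1-b'}y^{b'}$. This gives $R(n)=O(n^{1-b'}\log n)=o(n^{1-\beta})$. ∎

**Proof of Theorem 2(b).** Since $b$ is not admissible, $\Lambda(-b\eta)>b\Psi(\alpha\eta)$ for some $\eta\ne0$. Replacing $\xi$ by $-\xi$ if necessary, assume $\eta>0$.

Let $P$ be the law of $\xi$, and define $Q_0$ by $dQ_0/dP=e^{-b\eta x-\Lambda(-b\eta)}$. Its mean is $-u_0$, where $u_0=-\Lambda'(-b\eta)>0$. Moreover,
$$\mathrm{KL}(Q_0\|P)=b\eta u_0-\Lambda(-b\eta)<b\,\big(\eta u_0-\Psi(\alpha\eta)\big).$$

Apply Lemma 9 with $P_0=P$, and with $P_1$ and $Q$ equal to $P$ and $Q_0$ shifted by $\Delta>0$. The divergence is unchanged and $J=\eta(u_0-\Delta)-\Psi(\alpha\eta)$. For small $\Delta$, we have $J>0$ and $\mathrm{KL}(Q\|P_1)/J<b$. The claim follows for any $K\ge2$ with
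$$K\ge c_z\,\eta\,|\Lambda'(-b\eta)|. \tag{8}$$

The same bound holds for a Bernoulli bandit when $\xi=\xi_p$. This class is closed under the sign change, since $-\xi_p$ has the law of $\xi_{1-p}$. Take $P_0=\mathrm{Ber}(p)$, $P_1=\mathrm{Ber}(p+\Delta)$ and $Q=\mathrm{Ber}(p-u_0)$. Then $J=\eta u_0-\Psi(\alpha\eta)$, and $\mathrm{KL}(Q\|P_1)\to\mathrm{KL}(Q_0\|P)$ as $\Delta\to0$. ∎

**Proof of Theorem 1.** Theorem 2 and $R(n)\le n$ give $\gamma(\alpha)=\sup_\xi\max\{0,1-\beta(\xi,\alpha)\}$. Condition (1) reads
$$\mathbb Ee^{-b\eta\xi}\le(\mathbb E\phi(\alpha\eta\xi))^b .$$
For $b\le1$, mixtures preserve this inequality, by concavity of $y^b$. Every mean-zero two-point variable is a multiple of some $\xi_p$, so the two-point decomposition proves (3). The Bernoulli claim follows from (3) and the preceding proof. It remains to fill in the table.

*All pools, $\alpha<1$.* For a uniform random sign, $\Lambda=\Psi=\log\cosh$. Then (1) fails as $\eta\to\infty$ for every $b$, so $\beta=0$.

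*Plain pool.* For $\xi_p$ and $\eta\to\infty$, we have $\Lambda(-b\eta)\sim b\eta p$ and $b\Psi(\alpha\eta)\le b\alpha\eta(1-p)$. So $\beta=0$ once $p>\alpha/(1+\alpha)$.

*Reflected pool.* Here $\Psi(\eta)=\Lambda(-\eta)$, so $\beta(\xi,1)\ge1$. Now use (2).

*Symmetric pool.* Lemma 4 gives $\beta(\xi,\alpha_*)\ge1$ and $\beta(\xi,1)\ge1/2$. With (2), this proves all the upper bounds. Section 5.2 shows that $\gamma(\alpha)>0$ for $\alpha<\alpha_*$.

Finally, let $\alpha=1$ and $\xi=\xi_{1-q}$ with $q<1/2$. As $\eta\to\infty$,
$$\mathbb Ee^{-b\eta\xi}\sim q\,e^{b\eta(1-q)},\qquad(\mathbb E\cosh\eta\xi)^b\sim(q/2)^be^{b\eta(1-q)}.$$
Hence $\beta\le\log q/\log(q/2)$, which tends to $1/2$ as $q\uparrow1/2$. ∎

### A.3 Regret Lemmas

The first lemma controls the worst deviation of each arm.

**Lemma 7.** *For $\kappa\in(0,1)$ and $\varepsilon>0$, we have $\mathbb Ee^{\kappa M_i}\le C_\kappa\log n$ and $\mathbb Ee^{\kappa M_i^\varepsilon}<\infty$.*

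*Proof.* Let $y>0$, and let $u>0$ satisfy $\Lambda^*(u)>y$. Choose $\eta>0$ with $\eta u-\Lambda(\eta)\ge y$. The maximal inequality for the martingale $\exp(s\eta\bar\xi_{i,s}-s\Lambda(\eta))$ gives $\mathbb P(\exists s\ge k:\bar\xi_{i,s}\ge u)\le e^{-ky}$.

Such $u$ form an open half-line. Let $u$ decrease to its endpoint, and treat negative deviations in the same way. For real $k\ge1$, we get
$$\mathbb P\big(\exists s\ge k:\Lambda^*(\bar\xi_{i,s})>y\big)\le2e^{-ky}. \tag{9}$$

Fix $r\in(1,1/\kappa)$ and cover $[1,n]$ by $O(\log n)$ intervals $[k,rk]$. Applying (9) to each gives $\mathbb P(M_i>y)\le C(\log n)e^{-y/r}$.

Next, $|\bar\xi_{i,s}|>\varepsilon$ implies $\Lambda^*(\bar\xi_{i,s})>\varepsilon^2/(2\nu^2)$. So (9) also gives
$$\mathbb P(M_i^\varepsilon>y)\le\sum_{s\ge1}2e^{-\max\{y,\;s\varepsilon^2/(2\nu^2)\}}\le C(1+y)e^{-y}.$$
Integrating the two tails proves the lemma. ∎

The next lemma turns a probability of optimism into a bound on the number of poor pulls.

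**Lemma 8.** *Let $\Delta\in(0,1]$. Let $p\in(0,1]$ be a function of $\Xi$ such that $\mathbb P_t(\tilde\mu_1\ge\mu_1-\Delta/2)\ge p$ in all regular rounds. Given $\Xi$, the expected number of regular rounds with $\Delta_{I_t}\ge\Delta$ is at most $C\log n/(p\Delta^2)$. The constant depends only on $\alpha$, $K$ and the law of $\xi$.*

*Proof.* A mean-zero $W$ with $\mathbb Ee^{W^2/B}\le2$ satisfies $\mathbb Ee^{\eta W}\le e^{B\eta^2}$. To see this, use $e^x\le x+e^{x^2}$ and Jensen's inequality when $B\eta^2\le1$, and $\eta W\le B\eta^2/4+W^2/B$ otherwise.

So in a regular round, the event
$$E_t=\{T_i^2\le8\alpha^2BN_i\log n\text{ for all }i\}$$
fails with conditional probability at most $\zeta=2K/n^2$. Also $N_iu_i^2\le8\nu^2\log n$. By (6), on $E_t$ all arms satisfy $N_j(\tilde\mu_j-\mu_j)^2\le\omega:=C\log n$.

Call arm $j$ *saturated* if $N_j>64\omega/\Delta^2$. On $E_t$, saturated arms have $|\tilde\mu_j-\mu_j|<\Delta/8$. Let $q_t$ be the conditional probability of pulling an unsaturated arm. There are two cases.

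- Some saturated arm has gap at most $3\Delta/4$. On $E_t$, it beats every saturated arm with gap at least $\Delta$. So $\mathbb P_t(\Delta_{I_t}\ge\Delta)\le q_t+\zeta$.
- No such arm exists. On $E_t$, every saturated arm has $\tilde\mu_j<\mu_1-\Delta/2$. So $q_t+\zeta\ge p$.

In both cases, $\mathbb P_t(\Delta_{I_t}\ge\Delta)\le(q_t+\zeta)/p$. Unsaturated arms are pulled at most $K(64\omega/\Delta^2+1)$ times in total. Summing over regular rounds and taking expectations given $\Xi$ proves the claim. ∎

The last lemma gives all our lower bounds. It does not assume a common noise law.

**Lemma 9.** *Consider a multi-armed bandit in which arms $2,\dots,K$ have reward law $P_0$ with mean $\mu$, and arm 1 has law $P_1$ with a larger mean. Let $Q$ have mean $\mu-u<\mu$ and $\mathrm{KL}(Q\|P_1)<\infty$. Assume that $P_0$ and $Q$ have all exponential moments, and let $\Psi_0(\eta)=\log\mathbb E_{P_0}\phi(\eta(Y-\mu))$. If $\eta>0$, $J:=\eta u-\Psi_0(\alpha\eta)>0$ and $K\ge c_zJ$, then*
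$$\liminf_{n\to\infty}\frac{\log R(n)}{\log n}\ge1-\frac{\mathrm{KL}(Q\|P_1)}{J}.$$

*Proof.* Fix $\rho>1/J$ and let $s=\lceil\rho\log n\rceil$. Since $\rho>c_z/K$, arm 1 is pulled at most $s$ times during initialization. Choose $\varepsilon\in(0,u/5)$ so that
$$J':=J-(4\eta+2\alpha\eta+2)\varepsilon>1/\rho .$$
Let $\mathbb Q$ be the law of the game when the first $s$ rewards of arm 1 are drawn from $Q$. Let $E$ be the following event on the table of rewards.

- Over the first $s$ rewards of arm 1, the average of $Y$ is within $\varepsilon$ of $\mu-u$, and the average of $e^{\alpha\eta|Y-\mu|}$ is at most $C_1$.
- For all $i\ge2$ and $k\ge s_0$, over the first $k$ rewards of arm $i$, the average of $Y$ is within $\varepsilon$ of $\mu$. The average of $e^{\alpha\eta|Y-\mu|}$ is at most $C_1$, and that of $\phi(\alpha\eta(Y-\mu))$ is at most $e^{\Psi_0(\alpha\eta)+\varepsilon}$.

For a large enough constant $C_1$, the strong law of large numbers gives $\mathbb Q(E)\to1$.

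Fix a table in $E$ and a round $t>m$ with $N_1=s$. Then $|\bar Y_t-\mu|\le u+\varepsilon$, so a perturbation $Z=\alpha W$ has $\mathbb E_te^{\eta|Z|}\le C_2$ for a constant $C_2$. Since $Z$ has mean zero, expanding the exponential gives $\mathbb E_te^{\kappa\eta Z}\le1+\kappa^2C_2$ for $|\kappa|\le1$. By Chernoff's bound, there is a constant $c_0>0$ with
$$\mathbb P_t(|T_i|/N_i>\varepsilon)\le2e^{-c_0N_i}\qquad\text{for all }i. \tag{10}$$

Let $j$ be the most pulled of arms $2,\dots,K$. Suppose that
$$T_1/s\le u-4\varepsilon\qquad\text{and}\qquad T_j/N_j\ge-\varepsilon. \tag{11}$$
Since $\lambda\le1$ and $s,N_j\ge s_0\to\infty$, we have for large $n$
$$\tilde\mu_1\le\frac{s}{s+\lambda}(\mu-3\varepsilon)<\frac{N_j}{N_j+\lambda}(\mu-2\varepsilon)\le\tilde\mu_j .$$
So arm 1 can be pulled only if (11) fails.

*Rounds $t\le\log^2n$.* Because $u-4\varepsilon>\varepsilon$, (10) bounds the failure probability by $4e^{-c_0s_0}$. The total over these rounds is $o(1)$.

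*Rounds $t>\log^2n$.* Now $N_j\ge\log^2n/(2K)$, so the second part of (11) fails with probability $o(1/n)$. Arm 1 supplies a uniformly vanishing fraction of the pool, so $|\bar Y_t-\mu|\le2\varepsilon$. Using $\phi(x+y)\le e^{|y|}\phi(x)$ and $\phi(x)\le e^{|x|}$, we get
$$\mathbb E_te^{\eta Z}\le e^{2\alpha\eta\varepsilon}\big(e^{\Psi_0(\alpha\eta)+\varepsilon}+o(1)\big)\le e^{\Psi_0(\alpha\eta)+(2\alpha\eta+2)\varepsilon}.$$
By Chernoff's bound, the first part of (11) fails with probability at most $e^{-sJ'}=o(1/n)$.

Let $\Gamma$ be the event that arm 1 is pulled at most $s$ times. A union bound over rounds gives $\mathbb Q(\Gamma)\to1$. By the law of large numbers, $\log(d\mathbb Q/d\mathbb P)\le s(\mathrm{KL}(Q\|P_1)+\varepsilon)$ with $\mathbb Q$-probability tending to one. Therefore
$$R(n)\ge(\mu_1-\mu)(n-s)\,\mathbb P(\Gamma)\ge\tfrac12(\mu_1-\mu)(n-s)\,e^{-s(\mathrm{KL}(Q\|P_1)+\varepsilon)}.$$
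Take logarithms, divide by $\log n$ and let $n\to\infty$. Then let $\varepsilon\downarrow0$ and $\rho\downarrow1/J$. ∎

### A.4 Reward Pool Lemmas

**Proof of Lemma 4.** The ratio defining $\alpha_*$ exceeds $1$ and tends to $1$ at both ends of $(0,\infty)$, so its maximum exists. For $x>0$, we have $e^x-x\le\cosh(\alpha_*x)$ by definition. For $x\le0$,
$$e^x-x=\cosh x+(\sinh x-x)\le\cosh(\alpha_*x).$$
Taking expectations proves the first inequality.

The second is $\mathbb Ee^X\le(\mathbb E\cosh2X)^{1/2}$, which mixtures preserve. So we may assume that $X=x$ with probability $y/(x+y)$ and $X=-y$ otherwise, where $x,y>0$.

If $x\le y$, then $\mathbb E\sinh X\le0$, because $\sinh(x)/x$ increases on $(0,\infty)$. Hence $(\mathbb Ee^X)^2\le\mathbb E\cosh^2X\le\mathbb E\cosh2X$.

Now let $x>y$, and put $g(x)=\sinh(2x)/(2x)\ge1$. Expanding both sides gives
$$(x+y)^2\big[\mathbb E\cosh2X-(\mathbb Ee^X)^2\big]=2xy\,h(x),$$
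where, for fixed $y$,
$$h(x)=\tfrac12(\cosh2x+\cosh2y)+xg(y)-yg(x)-e^{x-y}.$$
We have $h(y)=\cosh2y-1\ge0$. Also $xg'(x)=\cosh2x-g(x)\le\sinh2x$. With $w=x-y\in(0,x)$,
$$h'(x)\ge\frac wx\sinh2x+1-e^w\ge\sinh2w+1-e^w\ge2\sinh w+1-e^w=1-e^{-w}>0.$$
So $h(x)\ge0$. ∎

**Proof of Lemma 5.** Let $\bar\mu$ and $\bar\xi$ be the averages of $\mu_{I_\ell}$ and $\xi_\ell$ over $\ell<t$, so that $\bar Y_t=\bar\mu+\bar\xi$. By Chebyshev's inequality, $|\bar\xi|$ is below any fixed positive constant except with probability $C/t$.

If $|\bar\xi|\le1$, then $|Y_\ell-\bar Y_t|\le|\xi_\ell|+2$. The i.i.d. variables $\exp((|\xi_\ell|+2)^2/B)$ have mean at most $\sqrt2$ and variance at most $2$. Their average exceeds $2$ with probability at most $C/t$. This gives the first part of (4).

Fix $\eta\in H\cup(-H)$. The variables $e^{\eta Y_\ell}-e^{\Lambda(\eta)+\eta\mu_{I_\ell}}$ are martingale differences with uniformly bounded variance. By Jensen's inequality,
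$$\frac1{t-1}\sum_{\ell<t}e^{\Lambda(\eta)+\eta\mu_{I_\ell}}\ge e^{\Lambda(\eta)+\eta\bar\mu}\ge e^{-|\eta|}.$$
By Chebyshev's inequality, except with probability $C/t$, the average of $e^{\eta Y_\ell}$ is at least $e^{\Lambda(\eta)+\eta\bar\mu-\delta/2}$ and $|\eta\bar\xi|\le\delta/2$. The average of $e^{\eta(Y_\ell-\bar Y_t)}$ is then at least $e^{\Lambda(\eta)-\delta}$.

Since $\phi(x)$ is a convex combination of $e^x$ and $e^{-x}$, a union bound over $\eta$ gives the second part of (4). ∎

**Proof of Lemma 6.** It suffices to treat $\varsigma=1$. The other sign follows by negating $\xi$, $W$ and $u$, and the two sets of constants can be merged. Let $r=a/a'>1$.

Suppose that the claim is false. For each $k$, take $H$ to be the first $k$ rationals in a fixed enumeration, $\delta=c=1/k$ and $s_1=k$. We obtain a typical variable $W^{(k)}$, an integer $s'_k\ge k$ and a number $v_k$ with $\Lambda^*(-v_k)\le D$, such that
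$$\pi_k:=\mathbb P(S_k\ge s'_kv_k+A)<k^{-1}e^{-s'_k\Lambda^*(-v_k)/b}. \tag{12}$$
Here $S_k$ is a sum of $s'_k$ independent copies of $aW^{(k)}$. Replacing a negative $v_k$ by $0$ preserves (12), so assume $0\le v_k\le\nu\sqrt{2D}$.

Pass to a subsequence along which $v_k\to v$ and $aW^{(k)}$ converges in distribution. By the first part of (4), all moments converge. For the same reason, the log moment generating functions $L_k$ of $aW^{(k)}$ converge to that of the limit, a finite smooth function $L$. The second part of (4), continuity and (1) give
$$L(\eta)\ge\Psi(a\eta)\ge\Lambda(-br\eta)/b\qquad\text{for all }\eta.$$
Consequently,
$$L^*(y)\le\Lambda^*(-y/r)/b,\qquad\tau^2:=L''(0)\ge br^2\sigma^2 .$$
After passing to a further subsequence, one of three cases holds.

*Case 1: $v>0$.* Lower semicontinuity gives $0<\Lambda^*(-v)\le D$. Together with (12), it also gives $\limsup(\log\pi_k)/s'_k\le-\Lambda^*(-v)/b$. Choose $v<y'<y<rv$. The Gärtner–Ellis theorem for $S_k/s'_k$ and convexity of $\Lambda^*$ give
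$$\liminf\frac{\log\pi_k}{s'_k}\ge-\frac{\Lambda^*(-y/r)}{b}\ge-\frac y{rv}\cdot\frac{\Lambda^*(-v)}b .$$
This is a contradiction, since $y<rv$.

*Case 2: $v=0$ and $\rho_k:=s'_kv_k^2\to\infty$.* By (12), $\limsup(\log\pi_k)/\rho_k\le-1/(2b\sigma^2)$. By (4), the third derivatives of the $L_k$ are uniformly bounded near $0$, so $L_k(\eta v_k)/v_k^2\to\tau^2\eta^2/2$. Apply the Gärtner–Ellis theorem to $S_k/(s'_kv_k)$ with speed $\rho_k$. Since $A/(s'_kv_k)\to0$,
$$\liminf\frac{\log\pi_k}{\rho_k}\ge-\frac1{2\tau^2}\ge-\frac1{2br^2\sigma^2}.$$
This is a contradiction, since $r>1$.

*Case 3: $s'_kv_k^2$ is bounded.* By Lyapunov's central limit theorem, $S_k/\sqrt{s'_k}$ converges in distribution to $\mathcal N(0,\tau^2)$, with $\tau>0$. So $\liminf\pi_k>0$, whereas (12) gives $\pi_k<1/k$. ∎
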